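# Tensor Completion with a Tucker Wrapper: Alternating Least Squares without a Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level alternating least squares method (TLALS) of Cai and Li completes a tensor whose Tucker core is a tensor network. Its convergence theorem is local and assumes that every iterate is incoherent. We remove both restrictions, without resampling, trimming or regularization. For side length $d$, with the other parameters fixed, $O(d\log d)$ random entries give exact recovery at a linear rate. The starting factors need only be incoherent, independent of the sample, and at canonical angles bounded away from $\pi/2$ from the true ones. Near the solution, the sample size is the coherence-weighted number of parameters times one logarithm. This is optimal for fixed order and does not involve the condition number. For starts that depend on the sample, we show that the worst-case amplification of the entrywise error with $m$ entries is $d^{\Theta(1/\log(m/d))}$. For a Tucker core, nothing is assumed about the iterates. For other networks, we assume that the small second-level problem is solved.

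## 1 Introduction

Data indexed by several variables, such as videos and rating records, are naturally stored as tensors, and often most entries are missing. Low-rank tensor completion asks for a tensor $\mathcal T$ given only its entries $\Pi_\Omega(\mathcal T)$ on a random set $\Omega$.

The available guarantees depend on the notion of rank. Consider order three and side length $d$. About $d^{3/2}$ entries suffice for efficient recovery in the CP format [6, 12, 14], the Tucker format [18, 21, 22] and the tensor train format [7]. The alternating methods among these [12, 14] use fresh samples at each iteration. There is evidence of a computational barrier at $d^{3/2}$ for the noisy problem [2]. For matrices, nonconvex methods now reach nearly optimal sample sizes [8].

Prior information permits nearly linear sample sizes. Budzinskiy and Zamarashkin [4] prove local convergence for tensor trains, in a neighbourhood that shrinks with the sampling rate. Luo, Ma, Stephan and Zhu [15] refine an accurate estimate of a symmetric third-order CP tensor by gradient descent. Li and Ng [13] use one accurate subspace, and their error bound has a floor proportional to its error. Yu and Xi [23] obtain consistent estimates from weak side information and $d^{1+\epsilon}$ entries.

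Cai and Li [1] proposed TLALS for tensor networks with a Tucker wrapper. Their Theorem 4.3 gives local linear convergence, from which they read off the sample size $O(Nr^{N-1}d\log d)$ for order $N$ and rank $r$. It assumes that all iterates are incoherent and have nondegenerate cores. It also requires a certain quantity to be below $1/7$. With the constant supplied in their appendix, that quantity has order at least $d^{(N-2)/2}p^{-1/2}$, where $p$ is the sampling rate. For $N\ge3$ and large $d$, the requirement therefore fails at every $p$.

We prove three theorems about the same iteration, with the initialization specified in each.

- Theorem 4.4 gives convergence from $O(d\log d)$ entries without a warm start.
- Theorem 4.5 gives the optimal local sample size. It is at most the one announced in [1] for fixed $N$ and bounded coherence, and is typically linear in $r$ in its leading term.
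- Theorem 4.6 covers sample-dependent starts, singular networks and the inexact second level allowed in [1].

We borrow several ideas. The leave-one-out method is that of [16], used for tensors in [6, 21]. Concentration on a tangent space goes back to [9]. The view of ALS as a Gauss–Seidel iteration modulo changes of basis is from [20]. That one sweep suffices under full observation was noted in [1].

Sections 2 and 3 fix the model and the algorithm. Section 4 states the results, Section 5 gives two sharpness examples, and Section 6 concludes. Most proofs are in the Appendix.

**Notations.** Let $N\ge2$, $\mathcal I=[I_1]\times\dots\times[I_N]$, $\omega=(i_1,\dots,i_N)\in\mathcal I$ and $d=\max_nI_n\ge2$. The *slice* $\lambda=(n,i)$ is the set $\{\omega:i_n=i\}$. Tensors on $\mathcal I$ carry the inner product $\langle\mathcal X,\mathcal Y\rangle=|\mathcal I|^{-1}\sum_\omega\mathcal X_\omega\mathcal Y_\omega$, with norm $\|\cdot\|_{\rm rms}$. The largest absolute entry is $\|\cdot\|_{\max}$. The Euclidean norm of a vector or core is $|\cdot|$. We write $\mathcal G_{(n)}$ for an unfolding, $\mathcal G(b_1,\dots,b_N)$ for the multilinear form of $\mathcal G$, and $\circ$ for the outer product. The letters $C,c$ denote positive absolute constants that may change between occurrences.

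## 2 Preliminary

**Tucker Wrapper.** Fix a tensor diagram with outgoing dimensions $r_1,\dots,r_N$. Let $\Phi(\mathscr B)$ be the contraction of node tensors $\mathscr B$, and let $\mathcal V$ be the image of $\Phi$. The set $\mathcal V$ is closed under $\mathcal G\mapsto\mathcal G\times_nR$ for square $R$, since a node can absorb $R$. The target is
$$\mathcal T=[\![\mathcal G_*;A_*^{(1)},\dots,A_*^{(N)}]\!],\qquad \mathcal G_*\in\mathcal V,\tag{1}$$
where each $A_*^{(n)}\in\mathbb R^{I_n\times r_n}$ has orthonormal columns. Put
$$g_{\min}=\min_n\sigma_{r_n}(\mathcal T_{(n)}),\qquad \kappa=\max_n\frac{\|\mathcal T_{(n)}\|}{g_{\min}},\qquad \sigma=\frac{g_{\min}}{\sqrt{|\mathcal I|}},\qquad \bar{\mathcal G}=\frac{\mathcal G_*}{g_{\min}}.$$
Write $\bar{\mathcal G}_{(n)}=\Sigma_nW_n$, where $W_nW_n^T=I$ and $\Sigma_n$ is symmetric with $I\preceq\Sigma_n\preceq\kappa I$.

**Regular Cores.** The core is *regular*, with tangent space $\mathbb S$ and constant $\chi\ge1$, if there is a $C^2$ map $\varphi:\{s\in\mathbb S:|s|<1/\chi\}\to\mathbb S^\perp$ such that:

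- $\varphi(0)=0$, $D\varphi(0)=0$ and $\|D^2\varphi\|\le\chi$;
- the graph $\{\bar{\mathcal G}+s+\varphi(s)\}$ lies in $\mathcal V$ and contains every $\mathcal G\in\mathcal V$ with $|\mathcal G-\bar{\mathcal G}|<1/\chi$.

Let $q=\dim\mathbb S$. For a single node, which is the Tucker model, $\mathbb S$ is the whole core space, $\varphi=0$ and $\chi=1$.

**Coherence.** Let $a_n(i)$ be row $i$ of $\sqrt{I_n}A_*^{(n)}$, and let $v_n(\omega)=W_n\bigotimes_{k\ne n}a_k(i_k)$. Take $\mu_n,\nu_n,\nu_0\ge1$ with
$$\max_i|a_n(i)|^2\le\mu_nr_n,\quad \max_\omega|v_n(\omega)|^2=\nu_nr_n,\quad \max_\omega|P_{\mathbb S}(a_1(i_1)\circ\dots\circ a_N(i_N))|^2=\nu_0q .$$
Thus $\mu_n$ and $\nu_n$ are the usual column and row coherences of $\mathcal T_{(n)}$. Set
$$\Lambda=\nu_0q+\sum_n\nu_nr_nI_n,\qquad K=\prod_n\mu_nr_n,\qquad M=2^N\chi K\frac{d}{\min_nI_n}.$$
We always have $\nu_0q\le K$ and $\nu_nr_n\le K/(\mu_nr_n)$. Throughout, **$a\lesssim b$ means $a\le M^Cb$**.

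**Canonical Angles.** The *overlap* of orthonormal factors $A_0^{(n)}\in\mathbb R^{I_n\times r_n}$ is $\beta=\min_n\sigma_{\min}\big((A_0^{(n)})^TA_*^{(n)}\big)$. It is the cosine of the largest canonical angle over all modes.

## 3 Algorithm

### 3.1 The Two-Level Iteration

Sweep $t$ of TLALS reduces the residual $\|\Pi_\Omega(\mathcal X-\mathcal T)\|_F$ in two levels.

1. For $n=1,\dots,N$, minimize the residual over factor $n$. Take a QR decomposition and absorb the triangular factor into the network.
2. With the factors fixed, update the node tensors by ALS until the core converges.

Call the resulting tensor $\mathcal X_t$ and its residual $\tau_t$. We run the method with the correct ranks and zero tolerance. The version in [1] also truncates singular values when a condition number exceeds a threshold. In our theorems $\|\mathcal X_t-\mathcal T\|_F\le g_{\min}/4$ for $t\ge1$, so this step is inactive for thresholds of at least $2\kappa$.

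### 3.2 The Iteration in Coordinates

In the analysis we rescale $\mathcal T$ so that $\sigma=1$. Let $\mathbb H$ consist of the tuples $x=(s,y_1,\dots,y_N)$, with $s\in\mathbb S$ (block $0$) and $y_n:[I_n]\to\mathbb R^{r_n}$ (block $n$). Define
$$\|y_n\|^2=\frac1{I_n}\sum_i|y_n(i)|^2,\quad \|x\|^2=|s|^2+\sum_n\|y_n\|^2,\quad \|x\|_\infty=\max\Big\{|s|,\max_{n,i}\sqrt{d/I_n}\,|y_n(i)|\Big\}.$$
Then $\|x\|\lesssim\|x\|_\infty\le\sqrt d\,\|x\|$. With $h=s+\varphi(s)$ and $b_n=a_n+\Sigma_n^{-1}y_n$, put
$$\mathcal X(x)_\omega=(\bar{\mathcal G}+h)(b_1(i_1),\dots,b_N(i_N)),\qquad f_\omega(x)=\mathcal X(x)_\omega-\mathcal T_\omega .$$
The factors $\Sigma_n^{-1}$ will remove $\kappa$ from all local estimates.

For weights $w_\omega\ge0$, let $\ell_w=\frac12\sum_\omega w_\omega f_\omega^2$. Let $S_n^w$ minimize $\ell_w$ over block $n$. For $n=0$ the minimum is over $|s|\le\varepsilon_1$, where $\varepsilon_1=M^{-C}$ is fixed in the proof of Lemma 4.2.

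We fix the bases by returning to the subspace
$$\mathbb H_0=\Big\{x:\sum_iy_n(i)a_n(i)^T=0\text{ for all }n\Big\}.$$
For $n\ge1$, put $R=I_n^{-1}\sum_iy_n(i)a_n(i)^T$, and let $\Gamma_n$ replace $y_n$ and $s$ by
$$y_n'=(I+R\Sigma_n^{-1})^{-1}(y_n-Ra_n),\qquad s'=P_{\mathbb S}h',\quad h'_{(n)}=h_{(n)}+R^TW_n+R^T\Sigma_n^{-1}h_{(n)}.\tag{2}$$
With $Z=I+\Sigma_n^{-1}R$, we have $b_n=Zb_n'$ and $\bar{\mathcal G}+h'=(\bar{\mathcal G}+h)\times_nZ^T\in\mathcal V$. Hence $\Gamma_n$ preserves $\mathcal X(x)$ when $s$ and $y_n$ are small.

Let $\Gamma_0$ be the identity and $\Psi_n^w=\Gamma_nS_n^w$. The set of tensors searched by a TLALS update does not depend on the bases of the factors. We may therefore use $\Gamma_n$ in place of the QR step.

## 4 Convergence Analysis

We use the following assumptions.

**H1** The indicators $\delta_\omega$ of $\omega\in\Omega$ are independent Bernoulli($p$) variables. We write $m=p|\mathcal I|$.

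**H2** The tensor $\mathcal T$ has the form (1) and multilinear rank $(r_1,\dots,r_N)$.

**H3** The core is regular.

**H4** The second level follows a continuous path in $\mathcal V$ on which the residual never exceeds its starting value. It ends at a critical point of the residual on $\mathcal V$.

Three comments are in order.

**(a)** H1 and H2 correspond to A1 and A2 of [1].

**(b)** For a single node, H3 and H4 always hold.

**(c)** For any diagram, including rings, H3 holds for generic node tensors, with $q$ at most the number of network parameters. Near such node tensors, H4 holds as well. See Appendix C.

Put
$$\eta=C_0\sqrt{\frac{\Lambda\log\Lambda}{m}},\qquad \rho=C_1N\sqrt{\frac{\Lambda\log\Lambda}{m}}.$$
The absolute constants $C_0,C_1,C_2,C_3$ are chosen large, in this order. In particular, $N\eta$ is a small multiple of $\rho$.

### 4.1 Full Observation Case

The derivative $J=D\mathcal X(0)$ has blocks
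$$(J_0s)_\omega=s(a_1(i_1),\dots,a_N(i_N)),\qquad (J_ny_n)_\omega=y_n(i_n)^Tv_n(\omega).$$

**Lemma 4.1.** *The map $J$ is an isometry on each block and on $\mathbb H_0$, and $J\mathbb H=J\mathbb H_0$. Define orthogonal projectors $Q_n$ of $\mathbb H_0$ by $JQ_n=(I-J_nJ_n^*)J$. Then $Q_N\cdots Q_1$ has range in block $0$, and $Q_0Q_N\cdots Q_1=0$.*

*Proof.* The averages of $a_na_n^T$ and $v_nv_n^T$ are identities, so each $J_n$ is an isometry. For $n\ge1$ and $k\ne n$, a tensor in the range of $J_k$ depends on $i_n$ linearly through $a_n(i_n)$. Averaging over $i_n$ shows that the blocks of $\mathbb H_0$ have orthogonal images.

Next, $J_n(Ra_n)=J_0s$ with $s_{(n)}=R^TW_n$. This $s$ lies in $\mathbb S$, because it is tangent to the curve $\bar{\mathcal G}\times_n(I+tR^T\Sigma_n^{-1})$ in $\mathcal V$. Thus $J\mathbb H=J\mathbb H_0$. It also follows that $Q_n$ kills block $n$, maps block $0$ into itself, and fixes the other blocks. Finally, $Q_0$ kills block $0$. ∎

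Now consider a distant start with overlap $\beta>0$, and let $P_n$ project onto the range of $A_0^{(n)}$. Use the basis $\sqrt{I_n}P_nA_*^{(n)}$ of this range, and write its rows as $\tilde a_n=a_n+\Sigma_n^{-1}\bar y_n$. The average of $\tilde a_n\tilde a_n^T$ is at least $\beta^2I$. For $0\le n\le N$, put
$$\bar x_n=(0,\dots,0,\bar y_{n+1},\dots,\bar y_N),\qquad\text{so that}\quad \mathcal X(\bar x_n)=\mathcal T\times_{n+1}P_{n+1}\cdots\times_NP_N.\tag{3}$$
Under full observation, fitting the core gives $\bar x_0$, and the factor updates give $\bar x_1,\dots,\bar x_N=0$.

### 4.2 Partial Observation Case

The algorithm uses the weights $\hat w_\omega=\delta_\omega/m$, whose mean is $\bar w=1/|\mathcal I|$. Let $w^\lambda$ equal $\bar w$ on the slice $\lambda$ and $\hat w$ elsewhere. Call $w$ *good* if
$$\sum_{\omega\in(n,i)}w_\omega\le\frac2{I_n}\ \text{ for all }(n,i),\qquad \Big|\sum_\omega w_\omega\mathcal Y_\omega^2-\|\mathcal Y\|_{\rm rms}^2\Big|\le\eta\|\mathcal Y\|_{\rm rms}^2\ \text{ for all }\mathcal Y\in J\mathbb H.\tag{4}$$
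For a function $u$ on slices, define
$$(\mathsf P_wu)(n,i)=I_n\sum_{\omega\in(n,i)}w_\omega\sum_{k\ne n}u(k,i_k).$$
Let $|y|$ denote the function $(n,i)\mapsto|y_n(i)|$.

The first lemma below compares one sampled update with $Q_n$. The second controls a whole trajectory.

**Lemma 4.2.** *There is a radius $\varepsilon_2=M^{-C}$ with the following property. Let $\eta\le1/4$, let $w,w'$ be good, and let $x,x'\in\mathbb H_0$ satisfy $\|x\|_\infty,\|x'\|_\infty\le\varepsilon\le\varepsilon_2$.*

1. *The point $\Psi_n^wx\in\mathbb H_0$ is well defined, and $\|S_n^wx\|_\infty+\|\Psi_n^wx\|_\infty\lesssim\|x\|_\infty$. Under H4 and for $w=\hat w$, the second level computes $\Psi_0^wx$.*
2. *$\|\Psi_n^wx-\Psi_n^wx'-Q_n(x-x')\|\le\delta\|x-x'\|$, where $\delta=2\eta+M^C\varepsilon$.*
3. *For $n\ge1$, row $(n,i)$ of $\Psi_n^wx$ has norm $\lesssim\|x\|+(\mathsf P_w|y|)(n,i)$.*
4. *$\|\Psi_n^wx-\Psi_n^{w'}x\|\le4\|\nabla\ell_w(z)-\nabla\ell_{w'}(z)\|$, where $z=S_n^{w'}x$.*

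**Lemma 4.3.** *Assume H1–H3 and $\rho\le1/4$. Let $x_0,x_0^\lambda\in\mathbb H_0$, where $x_0^\lambda$ depends only on the sample outside $\lambda$. Put*
$$e=\|x_0\|_\infty+\sqrt d\max_\lambda\|x_0-x_0^\lambda\|,\qquad\theta=2^{-1/(N+1)}.$$
*Obtain $x_1,x_2,\dots$ by applying $\Psi_1^{\hat w},\dots,\Psi_N^{\hat w},\Psi_0^{\hat w}$ cyclically, beginning anywhere in the cycle. Outside an event of probability $2\Lambda^{-17}$, the condition $e\le M^{-C}$ implies*
$$\|x_j\|\le C\theta^{2j}\|x_0\|,\qquad\|x_j\|_\infty\lesssim\theta^je\qquad\text{for all }j.$$
*Moreover, a sweep starting at $x_j$ multiplies $\|\cdot\|$ by at most $CN\eta+M^C\theta^je$.*

We can now state the main theorem.

**Theorem 4.4 (no warm start).** *Assume H1–H4. Let the starting factors be independent of $\Omega$, have overlap $\beta>0$, and satisfy $\|A_0^{(n)}\|_{2,\infty}^2\le\mu_nr_n/I_n$. Let the starting core minimize the residual over $\mathcal V$. If*
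$$m\ge(M\kappa\beta^{-N})^{C_3N}\,d\log d,$$
*then $\rho\le1/4$, and with probability at least $1-\Lambda^{-10}$, for all $t\ge1$,*
$$\|\mathcal X_t-\mathcal T\|_{\max}\le2^{-t-1}\sigma,\qquad \|\mathcal X_{t+1}-\mathcal T\|_F\le(\rho+2^{-t-2})\|\mathcal X_t-\mathcal T\|_F .$$

For a single node, the starting core is one linear least squares solve. Near the solution, the sample size takes its optimal form.

**Theorem 4.5 (optimal local sample size).** *Assume H1–H4 and $m\ge16C_1^2N^2\Lambda\log\Lambda$, that is, $\rho\le1/4$. Let $\mathcal X_0$ be of the form (1) and independent of $\Omega$, with $\|\mathcal X_0-\mathcal T\|_{\max}\le M^{-C_3}\sigma$. With probability at least $1-\Lambda^{-10}$, for all $t\ge1$,*
$$\|\mathcal X_t-\mathcal T\|_F\le(\rho+2^{-t-1})\|\mathcal X_{t-1}-\mathcal T\|_F,\qquad \|\mathcal X_t-\mathcal T\|_{\max}\le M^{C_2}2^{-t}\|\mathcal X_0-\mathcal T\|_{\max}.$$

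The last theorem needs neither independence nor H3 and H4.

**Theorem 4.6 (all nearby starts).** *Assume H1 and H2. Define $\Lambda$ and $M$ with $\mathbb S$ the whole core space and $\chi=1$. Suppose that, for some $\gamma\in(0,1]$, the second level always achieves*
$$\tau_t\le\gamma^{-1}\inf_{\mathcal G\in\mathcal V}\big\|\Pi_\Omega([\![\mathcal G;A_t^{(1)},\dots,A_t^{(N)}]\!]-\mathcal T)\big\|_F .\tag{5}$$
*Let $\rho\le\gamma/4$ and $k=\lceil\log d/\log(1/\rho)\rceil$. With probability at least $1-\Lambda^{-10}$, every $\mathcal X_0$ of the form (1) with $\|\mathcal X_0-\mathcal T\|_{\max}\le\gamma M^{-C_3Nk}\sigma$ gives, for all $t\ge1$,*
$$\|\mathcal X_t-\mathcal T\|_F\le(\rho/\gamma+2^{-t-1})\|\mathcal X_{t-1}-\mathcal T\|_F,\qquad \|\mathcal X_t-\mathcal T\|_{\max}\le M^{C_2Nk}2^{-t}\|\mathcal X_0-\mathcal T\|_{\max}.$$

Condition (5) follows from A4 of [1]. If $m\ge d^{1+\epsilon}$ and the other parameters are fixed, then $k$ is bounded and the relative radius does not depend on $d$.

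**Remark 1.** For fixed $N$, equal dimensions and ranks, and bounded $\mu_n$, we have $\Lambda=O(r^{N-1}d)$. Typically $\Lambda$ is much smaller. For independent Haar factors, conditioning on one factor at a time and using Minkowski's inequality bounds the $L^j$ norm of $\mathcal H(a_1(i_1),\dots,a_N(i_N))$ by $(C\sqrt j)^N|\mathcal H|$. Taking $j\asymp N\log d$ gives $\nu_0,\dots,\nu_N\le(CN\log d)^N$ with high probability, for any fixed core. Theorem 4.5 then needs $q+rd$ entries, up to logarithms. Table 1 compares the bounds.

**Table 1.** Sample sizes for $d\times d\times d$ tensors with bounded $\mu_n$. Our rows are for a Tucker core, with $\nu=\max_{n\ge1}\nu_n=O(r)$. Only the first row needs no prior information.

| Method | Start | Bound for $m$ | Recovery |
|---|---|---|---|
| Gradient methods [18, 21, 22] | spectral | $\mathrm{poly}(r,\kappa,\log d)\,d^{3/2}$ | exact |
| Symmetric CP [15] | accurate | $d\,\mathrm{polylog}\,d$ (fixed $r,\kappa$) | exact |
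| TCSI [13] | one accurate subspace | $\kappa^8r^8d\log d$ | error floor |
| Yu–Xi [23] | one correlated vector per mode | $d^{1+\epsilon}$ (fixed $r,\kappa$) | consistent |
| Theorem 4.4 | any overlap $\beta>0$ | $\mathrm{poly}(r,\kappa,1/\beta)\,d\log d$ | exact |
| Theorem 4.5 | accurate | $(\nu rd+r^3)\log d$ | exact |

**Remark 2.** Theorem 4.6 also gives a guarantee without prior information. Take a single node, $I_n=d$, and fixed $N\ge3$, ranks, coherences and $\kappa$. Let $m$ be at least a large multiple of $d^{N/2}\log^2d$. By [5, Theorem 1], with probability $1-O(d^{-10})$, the leading eigenvectors of each unfolding's diagonal-deleted sample Gram matrix have row errors $o(d^{-1/2})$, up to rotation. By (13) below, the least squares core then gives $\|\mathcal X_0-\mathcal T\|_{\max}=o(\sigma)$. Hence TLALS, run on the same sample, converges to $\mathcal T$.

## 5 Examples

**Example 1 (the sample size is sharp).** We adapt the coupon collector argument of [10]. Let $I_n=d$ and $\mathcal T=\sum_{l=1}^r\mathbf 1_{B_l}\circ\dots\circ\mathbf 1_{B_l}$, with disjoint sets $B_l$ of size $b\ge\sqrt d$. Then $\Lambda\le(N+1)d(d/b)^{N-1}$.

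Suppose that $d$ is large and $m\le\frac14d(d/b)^{N-1}\log(rb)$. Each of the $rb$ mode-1 slices of the blocks is unobserved with probability $(1-p)^{b^{N-1}}\ge(rb)^{-1/2}$, independently. So one is unobserved with probability at least $1-e^{-\sqrt{rb}}$. Rescaling it gives other completions arbitrarily near $\mathcal T$. For fixed $N$, order $\Lambda\log\Lambda$ entries are thus necessary even for local uniqueness.

**Example 2 (dependence on the sample matters).** Let $\mathcal T$ be the $d\times d\times d$ tensor of ones, and let $D=m/d\in[\log^2d,d^{1/100}]$. With probability tending to one, there is a $t$ with
$$\limsup_{\mathcal X_0\to\mathcal T}\frac{\|\mathcal X_t-\mathcal T\|_{\max}}{\|\mathcal X_0-\mathcal T\|_{\max}}\ge c\,d^{\,c/\log D}.\tag{6}$$
Theorem 4.6 bounds this ratio by $d^{C/\log D}$, so its prefactor has the right form. In particular, the entrywise bound of Theorem 4.5 fails without independence.

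To prove (6), write $\mathcal X_\omega=\prod_n(1+\epsilon u(n,i_n))$. To first order in $\epsilon$, an update replaces $u(n,i)$ by minus the average of $\sum_{k\ne n}u(k,i_k)$ over the observed entries of that slice. The core update does nothing, since the preceding factor update already optimizes the scale.

Let $j=3t$ be the largest multiple of three with $(2D)^j\le d^{1/5}$. View slices as vertices and observed entries as hyperedges, and put $o=(3,1)$ and $o'=(3,2)$. With probability tending to one:

- every vertex has degree at least $D/2$, by Chernoff's inequality;
- the radius-$j$ ball around $o$ is a hypertree, disjoint from the radius-$j$ ball around $o'$.

For the second claim, the expected number of paths from $o$ of length at most $2j+1$ that close a cycle or reach $o'$ is $O(j^2(2D)^{2j+1}/d)=o(1)$.

Start from $u(\lambda)=(-1)^{\operatorname{dist}(o,\lambda)}$ on the first ball and $u=0$ elsewhere. A value computed at update $l$ depends on values from updates $l-1$ and $l-2$. Expand the final value at $o$ backwards. There is one term for each sequence that descends from $j$ by steps of one or two until it becomes nonpositive, and there are at least $2^{j/2}$ such sequences.

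Each term is the expectation of $(-1)^{\text{length}}u(\text{endpoint})$ for a walk that chooses a uniform incident hyperedge at every step. With probability at least $1-2j/D\ge3/4$, no hyperedge is used twice in succession. The walk is then a geodesic and contributes $1$. So each term is at least $1/2$.

The final value at $o$ is therefore at least $2^{j/2}/2$, while that at $o'$ is zero. To first order, some entry has error at least $\epsilon2^{j/2}/4$, and the initial error is at most $3\epsilon$. This proves (6).

## 6 Conclusion

TLALS converges from $O(d\log d)$ entries whenever its start is incoherent, independent of the sample, and has a fixed positive overlap with the target. Locally it attains the optimal sample size at every condition number.

Our results do not cover purely random starts, where $\beta\approx d^{-1/2}$, or overestimated ranks. We have not optimized the powers of $M$, $\kappa$ and $\beta$. For a general network, Theorem 4.4 also presupposes a global solution of the first core problem, whose number of unknowns does not depend on $d$.

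## References

[1] Y. Cai, P. Li. Tensor completion via tensor networks with a Tucker wrapper. arXiv:2010.15819.

[2] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[3] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] S. Budzinskiy, N. Zamarashkin. Tensor train completion: local recovery guarantees via Riemannian optimization. arXiv:2110.03975.

[5] C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. arXiv:1910.04267.

[6] C. Cai, G. Li, H. V. Poor, Y. Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.

[7] J.-F. Cai, J. Li, D. Xia. Provable tensor-train format tensor completion by Riemannian optimization. arXiv:2108.12163.

[8] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

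[9] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[10] E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.

[11] D. Gamarnik, S. Misra. A note on alternating minimization algorithm for the matrix completion problem. *IEEE Signal Process. Lett.*, 2016.

[12] P. Jain, S. Oh. Provable tensor factorization with missing data. NIPS, 2014.

[13] J. Li, M. K. Ng. Tensor completion using subspace information. arXiv:2609.24501.

[14] A. Liu, A. Moitra. Tensor completion made practical. NeurIPS, 2020.

[15] H. Luo, A. Ma, L. Stephan, Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.

[16] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

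[18] T. Tong, C. Ma, A. Prater-Bennette, E. Tripp, Y. Chi. Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. *JMLR*, 2022.

[19] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[20] A. Uschmajew. Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM J. Matrix Anal. Appl.*, 2012.

[21] H. Wang, J. Chen, K. Wei. Implicit regularization and entrywise convergence of Riemannian optimization for low Tucker-rank tensor completion. arXiv:2108.07899.

[22] D. Xia, M. Yuan. On polynomial time methods for exact low rank tensor completion. arXiv:1702.06980.

[23] C. L. Yu, X. Xi. Tensor completion with nearly linear samples given weak side information. arXiv:2007.00736.

# Appendix

## A Preliminary Lemmas

**Lemma A.1** ([17, 19]). *Let $\xi_l$ be independent and centered, with $\|\xi_l\|\le b$. If they lie in a Hilbert space and $\sum\mathbb E\|\xi_l\|^2\le v$, then*
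$$\mathbb P\Big\{\Big\|\sum\xi_l\Big\|\ge t\Big\}\le2\exp\Big(\frac{-t^2/2}{v+bt/3}\Big).$$
*If they are symmetric $k\times k$ matrices and $\|\sum\mathbb E\xi_l^2\|\le v$, the same bound holds in spectral norm with prefactor $2k$.*

**Lemma A.2.** *Let $\eta\le1/4$, and let $w$ be $\hat w$ or some $w^\lambda$. Each of the following holds with probability at least $1-\Lambda^{-20}$.*

*(a) For fixed vectors $\xi_\omega$ in a Hilbert space,*
$$\Big\|\sum_\omega(w_\omega-\bar w)\xi_\omega\Big\|\le\frac{\eta}{\sqrt\Lambda}\Big(\sum_\omega\bar w\|\xi_\omega\|^2\Big)^{1/2}+\frac{\eta^2}{\Lambda}\max_\omega\|\xi_\omega\|.$$
*If $\xi$ is supported on a slice $(n,i)$, this is at most $2\eta\max_\omega\|\xi_\omega\|/I_n$.*

*(b) The second inequality in (4) holds on a fixed subspace whose elements satisfy $\|\mathcal Y\|_{\max}^2\le\Lambda\|\mathcal Y\|_{\rm rms}^2$.*

*Consequently, $\hat w$ and all $w^\lambda$ are good with probability at least $1-\Lambda^{-18}$.*

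*Proof.* Each $w_\omega-\bar w$ is $0$ or $(\delta_\omega-p)/m$. For (a), use Lemma A.1 with $b=\max\|\xi_\omega\|/m$ and $v=m^{-1}\sum\bar w\|\xi_\omega\|^2$, and note that $I_n\le\Lambda$.

For (b), let $\phi_\omega$ represent evaluation at $\omega$ on the subspace. Then $\|\phi_\omega\|^2\le\Lambda$ and $\sum\bar w\phi_\omega\phi_\omega^T=I$, so the dimension is at most $\Lambda$. Use Lemma A.1 with $b=v=\Lambda/m$.

Finally, Cauchy–Schwarz gives $|(Jx)_\omega|\le\sqrt\Lambda\|x\|$. By Lemma 4.1, part (b) applies to $J\mathbb H$. Part (a), applied to indicators of slices, gives the first half of (4). There are at most $\Lambda-1$ slices, so a union bound finishes the proof. ∎

For $u=(s,y_1,\dots,y_N)$, write $|u|_\omega=|s|+\sum_n|y_n(i_n)|$. For good $w$, and for $\bar w$, we have $\sum_\omega w_\omega|u|_\omega^2\le2(N+1)\|u\|^2$.

**Lemma A.3.** *On the convex set where $|s|\le1/(2\chi)$ and all $|b_n(i)|\le2\sqrt{\mu_nr_n}$,*
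$$|Df_\omega u|\lesssim|u|_\omega,\qquad|D^2f_\omega[u,u']|\lesssim|u|_\omega|u'|_\omega.\tag{7}$$
*If $w$ is good and $\|x\|_\infty\le1/(2\chi)$, then*
$$\big|D^2\ell_w(x)[u,u']-\langle Ju,Ju'\rangle\big|\le\eta\|Ju\|_{\rm rms}\|Ju'\|_{\rm rms}+M^C\|x\|_\infty\|u\|\|u'\|.\tag{8}$$
*The same bound holds with $\sum w_\omega(Df_\omega u)(Df_\omega u')$ in place of $D^2\ell_w[u,u']$.*

*Proof.* The function $f_\omega$ is affine in each of $h,y_1(i_1),\dots,y_N(i_N)$. Its gradient in $h$ is $b_1(i_1)\circ\dots\circ b_N(i_N)$, and its gradient in $y_n(i_n)$ is
$$\partial_nf_\omega=(W_n+\Sigma_n^{-1}h_{(n)})\bigotimes_{k\ne n}b_k(i_k).$$
Since $|h|\le1$ and $\|\Sigma_k^{-1}\|\le1$, all first and mixed second derivatives have norm at most $2^{N+1}\sqrt K$. The chain rule with $h=s+\varphi(s)$ gives (7).

It follows that $|f_\omega(x)|\lesssim\|x\|_\infty$ and $|Df_\omega(x)u-(Ju)_\omega|\lesssim\|x\|_\infty|u|_\omega$. Insert these into
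$$D^2\ell_w[u,u']=\sum_\omega w_\omega\big((Df_\omega u)(Df_\omega u')+f_\omega D^2f_\omega[u,u']\big),$$
and use Cauchy–Schwarz and (4). ∎

**Lemma A.4.** *(a) If $\mathcal X$ has the form (1) and $e=\|\mathcal X-\mathcal T\|_{\max}\le M^{-C}$, then $\mathcal X=\mathcal X(x)$ for some $x\in\mathbb H_0$ with $\|x\|_\infty\lesssim e$.*

*(b) If $x\in\mathbb H_0$ and $\|x\|_\infty\le M^{-C}$, then $\|f(x)\|_{\max}\lesssim\|x\|_\infty$ and $\frac12\|x\|\le\|f(x)\|_{\rm rms}\le2\|x\|$.*

*(c) If $|s|+\|y_n\|\le c/\chi$, then $\|D\Gamma_n(x)-D\Gamma_n(0)\|\le C(|s|+\|y_n\|)$, and in (2),*
$$|s'|\le2(|s|+\|y_n\|),\qquad|y_n'(i)|\le2|y_n(i)|+2\sqrt K\|y_n\|.$$
*Also $\|D\Gamma_n(0)\|\le2$ and $JD\Gamma_n(0)=J$, and $D\Gamma_n(0)$ is an isometry on block $n$.*

*Proof.* (a) Let $\mathcal G$ be the average of $\mathcal X_\omega\,a_1(i_1)\circ\dots\circ a_N(i_N)$. By Bessel's inequality, $h=\mathcal G-\bar{\mathcal G}$ has $|h|\le e$. The tensor $\mathcal G$ is the core of $\mathcal X$ multiplied in each mode by a square matrix. Hence $\mathcal G\in\mathcal V$ and $h=s+\varphi(s)$.

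These square matrices are invertible, because $\mathcal G$ has full multilinear rank. After the corresponding changes of basis, $\mathcal X=\mathcal X(x)$ with $x\in\mathbb H_0$. Averaging $\mathcal X-\mathcal T$ against $\bigotimes_{k\ne n}a_k(i_k)$ over the slice $(n,i)$ gives
$$\big|a_n(i)^Th_{(n)}+y_n(i)^T(W_n+\Sigma_n^{-1}h_{(n)})\big|\le e.$$
Thus $(1-e)|y_n(i)|\le(1+\sqrt K)e$.

(b) By (7), $|f_\omega(x)-(Jx)_\omega|\lesssim\|x\|_\infty|x|_\omega$. Now use Lemma 4.1.

(c) The map $y_n\mapsto(R,y_n-Ra_n)$ is an isometry, with the Frobenius norm on $R$. The linear part of (2) is $(s,y_n)\mapsto(s+R^TW_n,\,y_n-Ra_n)$. The bounds follow from (2) and its derivative, using $\|\Sigma_n^{-1}\|\le1$ and $\|D\varphi\|\le1$. Differentiating $\mathcal X(\Gamma_nx)=\mathcal X(x)$ gives $JD\Gamma_n(0)=J$. ∎

## B Proofs of the Main Results

**Proof of Lemma 4.2.** By (8), we can fix $\varepsilon_1=M^{-C}$ so that every diagonal block of $D^2\ell_w$ lies between $\frac12I$ and $2I$ when $\|x\|_\infty\le\varepsilon_1$. Take $\varepsilon_2$ smaller by a large power of $M$. Since $\nabla\ell_w(0)=0$, integrating (8) shows that each block of $\nabla\ell_w(x)$ has norm at most $2\|x\|$.

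*Claims 1 and 3.* Let $n=0$. By strong convexity, the minimizer is within $4\|x\|$ of $s$ and is the only critical point in the ball. On the boundary of the ball, the loss exceeds $\ell_w(x)$. The path in H4 therefore stays inside and ends at this minimizer.

Let $n\ge1$, and let $x^\circ$ be $x$ with $y_n$ set to zero. The problem splits over rows, and its solution is
$$y_n^+(i)=-B_i^{-1}I_n\sum_{\omega\in(n,i)}w_\omega f_\omega(x^\circ)\,\partial_nf_\omega(x^\circ),\qquad B_i=I_n\sum_{\omega\in(n,i)}w_\omega\,\partial_nf_\omega\,\partial_nf_\omega^T.\tag{9}$$
Here $B_i\succeq\frac12I$. By (7), $|y_n^+(i)|\lesssim|s|+(\mathsf P_w|y|)(n,i)\lesssim\|x\|_\infty$. Also $\|y_n^+\|\le5\|x\|$. Lemma A.4(c) now gives claims 1 and 3.

*Claim 2.* Let $u\in\mathbb H_0$. By the implicit function theorem, $DS_n^w(x)u=u+z$, where $z$ lies in block $n$ and $D^2\ell_w(S_n^wx)[u+z,\cdot\,]$ vanishes on that block. Put $\bar z=-J_n^*Ju$. Then $J(u+\bar z)=JQ_nu$ is orthogonal to the range of $J_n$. So (8) gives
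$$\tfrac12\|z-\bar z\|^2\le-D^2\ell_w(S_n^wx)[u+\bar z,z-\bar z]\le(\eta+M^C\varepsilon)\|u\|\|z-\bar z\|.$$
By Lemma A.4(c), $D\Gamma_n(0)(u+\bar z)=Q_nu$, and hence $\|D\Psi_n^w(x)-Q_n\|\le2\eta+M^C\varepsilon$. Integrate along the segment from $x'$ to $x$.

*Claim 4.* Block $n$ of $\nabla\ell_{w'}$ vanishes at $z=S_n^{w'}x$. Strong convexity gives $\|S_n^wx-z\|\le2\|\nabla\ell_w(z)-\nabla\ell_{w'}(z)\|$. Finally, $\Gamma_n$ is $2$-Lipschitz along block $n$. ∎

**Proof of Lemma 4.3.** Run the same updates from $x_0^\lambda$ with weights $w^\lambda$, for as long as they are defined. The iterates $x_j^\lambda$ do not depend on the sample in $\lambda$. Put
$$\Delta_j=\sqrt d\max_\lambda\|x_j-x_j^\lambda\|,\qquad j_0=(N+1)\lceil\log_2d\rceil .$$
Let $z_j^\lambda$ be the point reached in step $j$ before the change of basis. For each $\lambda$ and $j\le j_0$, condition on the sample outside $\lambda$. Apply Lemma A.2(a) with $\hat w$ to $\xi_\omega=f_\omega(z_j^\lambda)\nabla f_\omega(z_j^\lambda)$ on $\lambda$, taking $\xi=0$ if the point is undefined. Outside an event of probability $2\Lambda^{-17}$, all these bounds hold and all weights are good.

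We argue by induction on $j\le j_0$. Suppose that all iterates of index below $j$ have $\|\cdot\|_\infty\le\varepsilon_3$, where $\varepsilon_3$ is smaller than $\varepsilon_2$ by a large power of $M$. Then Lemma 4.2 applies, with $N\delta$ below a small absolute constant. The constants below do not depend on $j$.

*Step 1: Euclidean decay.* Use claim 2 with $x'=0$. A step multiplies $\|\cdot\|$ by at most $1+\delta$. By Lemma 4.1, a sweep multiplies it by at most
$$(1+\delta)^{N+1}-1\le2(N+1)\delta\le\tfrac14.\tag{10}$$
Thus $\|x_j\|\le C\theta^{2j}\|x_0\|$, and likewise $\|x_j^\lambda\|\lesssim\theta^{2j}e$.

*Step 2: rows.* Since $w^\lambda$ is uniform on $\lambda$, we have $(\mathsf P_{w^\lambda}|y|)(\lambda)\le\sqrt N\|x\|$. Row $\lambda$ of $x_j^\lambda$ either still has its initial value, which forces $j\le N$, or was computed in the last $N+1$ steps. By claim 3, its norm is $\lesssim\theta^je$. Comparing each row $\lambda$ of $x_j$ with that of $x_j^\lambda$ gives
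$$\|x_j\|_\infty\le\Delta_j+M^C\theta^je,\qquad\|x_j^\lambda\|_\infty\le2\Delta_j+M^C\theta^je.\tag{11}$$

*Step 3: the influence of one slice.* Write $\lambda=(k,i)$, $z=z_j^\lambda$ and $x'=x_j^\lambda$. By claim 1, both points have $\|\cdot\|_\infty\lesssim\varepsilon_3$. By (7),
$$\|\nabla f_\omega(z)\|\le\sqrt\Lambda+M^C\varepsilon_3\sqrt d\le2\sqrt\Lambda .$$
Moreover, $f_\omega(z)=f_\omega(x')$ differs from $(Jx')_\omega$ by at most $M^C\varepsilon_3\|x'\|_\infty$.

On $\lambda$, the term $J_ky_k'$ has mean square exactly $|y_k'(i)|^2$. Each other term of $Jx'$ has mean square at most $K\|x'\|^2$. Also $\sum_n|(J_ny_n')_\omega|\le\sqrt{N\Lambda/d}\,\|x'\|_\infty$ by Cauchy–Schwarz. Therefore
$$\Big(d\sum_{\omega\in\lambda}\bar wf_\omega(z)^2\Big)^{1/2}\le2\|x'\|_\infty+M^C\|x'\|,\qquad \max_\omega|f_\omega(z)|\le2\sqrt{N\Lambda/d}\,\|x'\|_\infty+\sqrt K\|x'\|.$$
Since $\eta\sqrt N\le1$, Lemma A.2(a) yields
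$$\sqrt d\,\|\nabla\ell_{\hat w}(z)-\nabla\ell_{w^\lambda}(z)\|\le8\eta\|x'\|_\infty+M^C\|x'\|.$$
No power of $M$ multiplies $\|x'\|_\infty$ here. This is what gives the optimal sample size.

*Step 4: closing the induction.* Combine Step 3, (11), and claims 2 and 4. If step $j$ updates block $n$, then
$$x_j-x_j^\lambda=Q_n(x_{j-1}-x_{j-1}^\lambda)+\zeta_j^\lambda,\qquad \sqrt d\,\|\zeta_j^\lambda\|\le\delta\Delta_{j-1}+64\eta\Delta_j+M^C\theta^je.$$
Any $2(N+1)$ consecutive projectors contain a full sweep, so their product is zero. Unroll the recursion that far, or back to index $0$. For $\bar\Delta=\max_{l\le j}\theta^{-l}\Delta_l$, we get
$$\bar\Delta\le4e+CN(\delta+\eta)\bar\Delta+M^Ce .$$
The coefficient of $\bar\Delta$ is at most $1/2$, so $\bar\Delta\lesssim e$. By (11), all iterates of index $j$ have $\|\cdot\|_\infty\lesssim\theta^je$. This is below $\varepsilon_3$ when $e\le M^{-C}$, which closes the induction.

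For $j>j_0$, Step 1 alone continues the induction for $x_j$, because $\|x_j\|_\infty\le\sqrt d\,\|x_j\|\lesssim\sqrt d\,\theta^{2j}e\le\theta^je$. The last assertion is (10) with $\varepsilon\lesssim\theta^je$. ∎

**Proof of Theorem 4.4.** Condition on the start. In this proof, $L$ denotes $(M\kappa\beta^{-N})^C$, with $C$ varying between occurrences. Since $\Lambda\lesssim d$, the hypothesis on $m$ makes $L^{N+1}\eta$ as small as we need. We show that the first sweep follows the path (3) and depends little on any one slice.

*Step 1: concentration along the path.* We have $|\tilde a_n(i)|^2\le\mu_nr_n$. So, within distance $1/(2\chi)$ of $\bar x_n$ in $\|\cdot\|_\infty$, the bounds (7) hold and $|f_\omega|\lesssim\kappa$. There we also have $\|D^2\ell_w\|\lesssim\kappa$ for good $w$.

Let $n\ge1$. By (3), on a slice $(n,i)$ the tensor $f(\bar x_n)$ is orthogonal to every tensor whose mode-$k$ fibers lie in the range of $P_k$ for all $k>n$. The coordinates of $\partial_nf(\bar x_n)$ are such tensors. So at $\bar x_n$, the uniform slice average of $f_\omega\partial_nf_\omega$ is zero. That of $\partial_nf_\omega\partial_nf_\omega^T$ is at least $\beta^{2N}I$.

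At $\bar x_0$, the same two facts hold for averages over $\mathcal I$, with $\phi_\omega=\tilde a_1(i_1)\circ\dots\circ\tilde a_N(i_N)$ in place of $\partial_nf_\omega$. By Lemma A.2(a), we may assume that all these averages change by at most $L\eta$ when $\bar w$ is replaced by $\hat w$ or by any $w^\lambda$.

If $z$ lies in one of the above neighbourhoods and depends only on the sample outside $\lambda$, then $\|f_\omega(z)\nabla f_\omega(z)\|\lesssim\kappa\sqrt d$. Conditionally, Lemma A.2(a) gives
$$\sqrt d\,\|\nabla\ell_{\hat w}(z)-\nabla\ell_{w^\lambda}(z)\|\le L\eta.\tag{12}$$
We use (12) at the first $N+1$ minimizers of the run with weights $w^\lambda$.

*Step 2: the starting core.* Let $w$ be $\hat w$ or some $w^\lambda$. On the whole core space, consider
$$F_w(h)=\tfrac12\sum_\omega w_\omega\big(f_\omega(\bar x_0)+h\cdot\phi_\omega\big)^2 .$$
Its Hessian lies between $\frac12\beta^{2N}I$ and $2KI$, and $|\nabla F_w(0)|\le L\eta$. Hence $F_w(h)\le F_w(0)$ forces $|h|\le L\eta$.

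Since $h=0$ is feasible, minimization over $\mathcal V$ reduces to the interior of a ball $|s|\le L\eta$ on the graph of $\varphi$. On that ball, the Hessian of $s\mapsto F_w(s+\varphi(s))$ is at least $\frac12\beta^{2N}-\chi L\eta\ge\frac14\beta^{2N}$. So the minimizer exists and is unique. By (12), the minimizers for $\hat w$ and $w^\lambda$ differ by at most $L\eta/\sqrt d$.

*Step 3: the factors.* Let $z_n$ and $z_n^\lambda$ be the points reached with $\hat w$ and $w^\lambda$ after the core fit and $n$ factor updates. Put
$$E_n=\|z_n-\bar x_n\|_\infty+\max_\lambda\|z_n^\lambda-\bar x_n\|_\infty+\sqrt d\max_\lambda\|z_n-z_n^\lambda\|.$$
Step 2 gives $E_0\le L\eta$.

In update $n$, the point $x^\circ$ of (9) is within $E_{n-1}$ of $\bar x_n$. By (7) and Step 1, $B_i\succeq\frac12\beta^{2N}I$, and every new row has norm at most $L(E_{n-1}+\eta)$.

Let $z$ and $z'$ be the minimizers in the two runs. Let $z''$ be $z$ with block $n$ taken from $z'$, so that $\|z''-z'\|\le E_{n-1}/\sqrt d$. Strong convexity in block $n$ and (12) give
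$$\|z-z''\|\le2\beta^{-2N}\big(\|\nabla\ell_{\hat w}(z'')-\nabla\ell_{\hat w}(z')\|+\|\nabla\ell_{\hat w}(z')-\nabla\ell_{w^\lambda}(z')\|\big)\le\frac{L(E_{n-1}+\eta)}{\sqrt d}.$$
The map $\Gamma_n$ reads and changes only $s$ and $y_n$, which are now small. Lemma A.4(c) thus gives $E_n\le L(E_{n-1}+\eta)$, and so $E_N\le L^{N+1}\eta$.

*Step 4: the remaining updates.* We have $\bar x_N=0$ and $z_N,z_N^\lambda\in\mathbb H_0$. Apply Lemma 4.3 to these points, beginning with the core update, with $e\le E_N$. Lemma A.4(b) turns its conclusions into the stated bounds. In total we used at most $5\Lambda^3$ events of failure probability $\Lambda^{-20}$. ∎

**Proof of Theorem 4.5.** Condition on $\mathcal X_0$, and let $x_0$ be its coordinates from Lemma A.4(a). Apply Lemma 4.3 with $x_0^\lambda=x_0$, so that $e\lesssim\|\mathcal X_0-\mathcal T\|_{\max}$. Lemma A.4(b) gives the entrywise bound. It also bounds the Frobenius contraction factor of sweep $t$ by $CN\eta+M^C2^{-t}e\le\rho+2^{-t-1}$. ∎

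**Proof of Theorem 4.6.** Use the coordinates of the single-node model. Let $x^{(t)}$ represent $\mathcal X_t$, and let $u_t$ be its vector of row norms. Suppose inductively that all earlier sweeps began with $\|\cdot\|_\infty\le\gamma M^{-CN}$.

*Step 1: Euclidean decay.* Lemma 4.2 applies to the $N$ factor updates of sweep $t$, with $\delta=2\eta+M^{CN}\|x^{(t-1)}\|_\infty$. By Lemma 4.1, they produce factor blocks $y$ with $\|y\|\le2N\delta\|x^{(t-1)}\|$.

The core $s=0$ is feasible, and (8) gives $(2\ell_{\hat w}(0,y))^{1/2}\le2\|y\|$. The map $s\mapsto f(s,y)$ is affine, and $\sum\hat w_\omega(f_\omega(s,y)-f_\omega(0,y))^2\ge\frac12|s|^2$ for every $s$. By (5), the new core therefore satisfies
$$|s|\le2\sqrt2\,(1+\gamma^{-1})\|y\|\le6\|y\|/\gamma.\tag{13}$$
Thus $\|x^{(t)}\|\le14N\delta\gamma^{-1}\|x^{(t-1)}\|\le\frac12\|x^{(t-1)}\|$.

*Step 2: smoothing.* We compare the iteration with averaging on the sample graph, a viewpoint used for rank-one matrices in [11]. Write $\mathsf P=\mathsf P_{\hat w}$, $\bar{\mathsf P}=\mathsf P_{\bar w}$ and $\mathsf E=\mathsf P-\bar{\mathsf P}$. Use the norm $\|u\|_2^2=\sum_{n,i}u(n,i)^2/I_n$. The operator $\mathsf P_w$ is self-adjoint, with quadratic form
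$$\sum_\omega w_\omega\Big[\Big(\sum_nu(n,i_n)\Big)^2-\sum_nu(n,i_n)^2\Big].$$
The tensors $\mathcal Y_\omega=\sum_nu(n,i_n)$ satisfy $\|\mathcal Y\|_{\max}^2\le(\sum_nI_n)\|\mathcal Y\|_{\rm rms}^2$. So Lemma A.2 gives $\|\mathsf E\|_{2\to2}\le(N+2)\eta\le\rho$, on an event that does not involve the start. Also $\|\mathsf P\|_{\infty\to\infty}\le2N$ and $\|\bar{\mathsf P}\|_{2\to\infty}\le\sqrt N$. From $\mathsf P^k=\mathsf E^k+\sum_{l<k}\mathsf P^l\bar{\mathsf P}\mathsf E^{k-1-l}$, we obtain
$$\|\mathsf P^k\|_{2\to\infty}\le\sqrt d\,\rho^k+k(2N)^k\le M^{Ck}.$$

*Step 3: rows.* Applying claim 3 of Lemma 4.2 to the $N$ updates gives, coordinatewise,
$$u_t\le M^{CN}\big(\mathsf P(I+\mathsf P)^{N-1}u_{t-1}+\|x^{(t-1)}\|\mathbf 1\big).$$
For $t\ge k$, iterate this $k$ times and use Step 2 to get $\|x^{(t)}\|_\infty\le M^{CNk}\|x^{(t-k)}\|$. For $t<k$, direct iteration gives $\|x^{(t)}\|_\infty\le M^{CNk}\|x^{(0)}\|_\infty$. In both cases,
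$$\|x^{(t)}\|_\infty\le M^{CNk}2^{-t}\|x^{(0)}\|_\infty .$$
This closes the induction. Substituting it into $\delta$ and using Lemma A.4 proves both claims. ∎

## C Assumptions H3 and H4

Let $\Phi(\mathscr B_*)=\bar{\mathcal G}$. Call $\mathscr B_*$ *generic* if two conditions hold:

- $D\Phi$ and each partial derivative $D_v\Phi$ with respect to a node $v$ have maximal rank at $\mathscr B_*$;
- $\bar{\mathcal G}$ is a nonsingular point of the Zariski closure of $\mathcal V$.

These conditions fail only on a proper algebraic set of node tensors. When a node update is not unique, we take the one that changes the node least.

**Proposition C.1.** *If $\mathscr B_*$ is generic, then H3 holds with $q=\operatorname{rank}D\Phi(\mathscr B_*)$. Moreover, there is $\varepsilon_*>0$, depending only on $\mathscr B_*$, with the following property. Suppose that the conclusions of Lemma 4.3 hold and $\|x_0\|\le\varepsilon_*$. Suppose also that the node tensors at $x_0$, in the bases of Section 3.2, are within $\varepsilon_*$ of $\mathscr B_*$. Then every later call of the second level satisfies H4.*

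*Proof.* The closure is irreducible of dimension $q$. Near a nonsingular point it is a smooth $q$-dimensional manifold [3, §3.3]. The map $\Phi$ is a submersion into this manifold at $\mathscr B_*$, so $\mathcal V$ coincides with it near $\bar{\mathcal G}$. This proves H3.

A node update moves the core along a segment in $\mathcal V$ on which the residual is nonincreasing. This gives the path in H4. As in Lemma 4.2, the core stays in the ball $|s|<\varepsilon_1$.

Fix one call, starting at $x$. Let $g(\mathscr B)$ be the loss minus its minimum over that ball, so that initially $g\le C\|x\|^2$. From now on, constants may depend on $\mathscr B_*$. In a fixed neighbourhood of $\mathscr B_*$, two facts hold.

- The gradient $\nabla g$ is $C$-Lipschitz, and $|\nabla g|^2\ge cg$. Indeed, the Hessian in $s$ lies between $\frac12I$ and $2I$, and $\mathscr B\mapsto s$ is a submersion.
- A node increment $\zeta_v$ lowers $g$ by at least $c|\zeta_v|^2$. Indeed, $D_v\Phi\,\zeta_v$ is tangent to $\mathcal V$, so the last assertion of Lemma A.3 bounds the decrease below by $c|D_v\Phi\,\zeta_v|^2$. Constant rank and the least-change rule give $|D_v\Phi\,\zeta_v|\ge c|\zeta_v|$. The algorithm's bases differ from ours by well-conditioned matrices, which affects only $c$.

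Each partial gradient vanishes just after its node is updated. So at the start of a pass through the nodes, $|\nabla g|\le C\sum_v|\zeta_v|$. The pass therefore lowers $g$ by at least $c(\sum_v|\zeta_v|)^2\ge cg$. Hence $g\to0$ geometrically, and the nodes move by at most $C\|x\|$ during the call.

A change of basis (2) also moves the nodes by at most $C\|x\|$. By Lemma 4.3, $\sum_j\|x_j\|\le C\|x_0\|$. For small $\varepsilon_*$, the nodes thus never leave the neighbourhood, and every call converges to the critical point $\Psi_0^{\hat w}x$. ∎
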